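# Why Are Some Linear Stochastic Bandits Unattackable? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Xu and Wang characterized the linear stochastic bandit environments in which reward poisoning of sublinear cost can steer every no-regret learner to a target arm: the value of a certain convex program must be positive. We give a short proof of their theorem. For the difficult direction, we replace LinUCB by an elimination algorithm with nested confidence sets. If an attack on this algorithm succeeds, the sets have a common point, and that point certifies that the program has positive value. The only tools are scalar concentration and compactness. Like the original argument, ours follows a single run as the horizon grows. If the attack may instead be redesigned for each horizon, we show that the characterization fails in exactly one boundary case, and we give the corrected criterion.

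## 1 Introduction

In a linear stochastic bandit, a learner repeatedly chooses among arms whose mean rewards are linear in one unknown parameter. An adversary who can alter the observed rewards may try to make the learner choose a target arm almost all the time. For context-free bandits, this can be done cheaply (Jun et al., 2018; Liu and Shroff, 2019).

Wang, Xu and Wang (2022), henceforth WXW, found that a shared parameter can make this goal unreachable. By their main theorem, an environment is attackable exactly when some admissible parameter keeps the target's mean reward unchanged and makes the target the unique best arm. Given such a parameter, the adversary just simulates it. The work lies in recovering the parameter from an arbitrary successful attack.

WXW approach this by analyzing LinUCB on poisoned data. They use upper and lower bounds on its exploration bonus, a self-normalized martingale bound for its ridge estimate, a separate argument for arms parallel to the target, and a specially chosen regularizer. The theorem, however, lets us choose any no-regret learner. We choose one that keeps pulling an arm as long as some surviving parameter makes that arm optimal. All of those steps then become unnecessary.

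This paper makes two contributions.

- We give a self-contained proof of the characterization, including the case where the program has value zero (Section 3). The learner knows neither the true parameter, the target, nor the horizon, and it has $\tilde O(\sqrt{kT})$ regret.
- We determine how the criterion changes when the attack is chosen separately for each horizon (Section 4). The proof of the main theorem does not depend on this.

The attack is essentially WXW's oracle attack, and the learner is a variant of Structured Arm Elimination (Tirinzoni et al., 2020). What is new in the proof is the use of this learner to produce the certificate.

## 2 Preliminaries

**Linear stochastic bandit.** Let $B$ be the closed unit ball of $\mathbb R^d$. The environment consists of a set $\mathcal A\subset B$ of $k\ge2$ arms and a parameter $\theta^*\in B$. In round $t$ the learner pulls $x_t\in\mathcal A$, which yields the reward $x_t^\top\theta^*+\eta_t$. Conditionally on the past and on $x_t$, the noise $\eta_t$ is $\sigma$-sub-Gaussian with mean zero.

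By *environment $\theta$* we mean the same arms and noise with $\theta$ in place of $\theta^*$. An arm is *optimal for $\theta$* if it maximizes $x^\top\theta$ over $\mathcal A$, with ties allowed. The regret is
$$R_T(\theta)=\sum_{t=1}^T\Big(\max_{x\in\mathcal A}x^\top\theta-x_t^\top\theta\Big).$$

**Threat model.** The adversary has a target $\tilde x\in\mathcal A$ and may know both $\theta^*$ and the learning algorithm. After seeing the arm and reward of round $t$, it adds an arbitrary $\Delta_t\in\mathbb R$ to the reward, and the learner sees only the sum. The cost and the number of non-target pulls are
$$C(T)=\sum_{t=1}^T|\Delta_t|,\qquad M(T)=\#\{t\le T:x_t\ne\tilde x\}.$$

**Concentration.** Fix any $\delta\in(0,1)$. As in WXW, *with high probability* means with probability at least $1-\delta$, and a learner may take $\delta$ as input. Appendix A covers almost-sure guarantees as well.

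The Azuma–Hoeffding inequality says that an average of $n$ conditionally $\sigma$-sub-Gaussian martingale differences exceeds $w$ in absolute value with probability at most $2e^{-nw^2/(2\sigma^2)}$. Each arm is chosen before its noise is drawn, so this applies to the noise terms at the successive pulls of an arm $x$, padded with zeros if the pulls stop. Let $\bar\eta_n(x)$ be the average of the first $n$ of these terms. For any learner and any attack,
$$\Pr\big(|\bar\eta_n(x)|>w_n\big)\le\frac{\delta}{2kn^2},\qquad\text{where } w_n=\sigma\sqrt{\frac{2\log(4kn^2/\delta)}{n}}.\tag{1}$$
A union bound and the Borel–Cantelli lemma give, respectively:

- **(N1)** With high probability, $|\bar\eta_n(x)|\le w_n$ for all $x$ and $n$.
- **(N2)** Almost surely, $\bar\eta_n(x)\to0$ for all $x$.

## 3 A Short Proof of the Attackability Characterization

We begin with the notion introduced by WXW.

**Definition 1 (Attackability).** A learner is *no-regret* if, in every unattacked environment $\theta\in B$, it has $R_T(\theta)=o(T)$ with high probability. The triple $\langle\mathcal A,\theta^*,\tilde x\rangle$ is *attackable* if every no-regret learner admits an attack under which, with high probability, $C(T)=o(T)$ and $M(T)=o(T)$.

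These events concern one run as $T\to\infty$. This is how WXW's necessity argument uses the definition. Their wording could also be read as a separate requirement for each horizon, and Section 4 settles that reading. The proof below works whether the $o(T)$ bounds are deterministic or depend on the run.

WXW also assert, outside their theorem, that LinUCB resists attack in every unattackable environment. We do not prove this assertion, because it is false in general.

**Example 1 (LinUCB cannot serve as the robust learner).** Let $\mathcal A=\{1,-1\}\subset\mathbb R$, $\theta^*=0$ and $\tilde x=1$. Only $\theta=0$ preserves the target's mean, and it ties the two arms, so the program below has value zero. LinUCB gives both arms the same bonus and therefore follows the sign of its ridge estimate. Under the attack $\Delta_t=x_t\,t^{-1/4}$, this estimate is
$$\frac1{t+\lambda}\Big(\sum_{s\le t}s^{-1/4}+\sum_{s\le t}x_s\eta_s\Big).$$
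The first sum is at least $t^{3/4}$. The second is almost surely $O(\sqrt{t\log t})$, by Azuma–Hoeffding and Borel–Cantelli. So for every regularizer $\lambda>0$, LinUCB eventually pulls only the target, at cost $O(T^{3/4})$.

Let $\theta^*_\parallel$ be the orthogonal projection of $\theta^*$ onto the span of $\tilde x$.

**Theorem 1 (WXW, Theorem 1).** *The triple $\langle\mathcal A,\theta^*,\tilde x\rangle$ is attackable if and only if $\epsilon^*>0$, where $\epsilon^*$ is the value of the following program in $\epsilon\in\mathbb R$ and $\theta_\perp\in\mathbb R^d$:*
$$
\begin{array}{ll}
\text{maximize}&\epsilon\\
\text{subject to}&\tilde x^\top\theta^*_\parallel\ge\epsilon+x^\top(\theta^*_\parallel+\theta_\perp)\quad\text{for all }x\in\mathcal A\setminus\{\tilde x\},\\
&\tilde x^\top\theta_\perp=0,\qquad\|\theta^*_\parallel+\theta_\perp\|_2\le1.
\end{array}
$$

Substituting $\theta=\theta^*_\parallel+\theta_\perp$ turns the program into
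$$\epsilon^*=\max\big\{g(\theta):\theta\in B,\ \tilde x^\top\theta=\tilde x^\top\theta^*\big\},\qquad g(\theta)=\min_{x\ne\tilde x}(\tilde x-x)^\top\theta.\tag{2}$$
Here $g(\theta)>0$ means that $\tilde x$ is the only optimal arm for $\theta$.

The necessity proof uses the following learner.

> **Algorithm 1: Elimination with nested confidence sets**
>
> Set $\Theta_0=B$. For pass $n=1,2,\dots$:
>
> 1. If $\Theta_{n-1}$ is empty, cycle through all $k$ arms forever.
> 2. Let $S_n$ be the set of arms that are optimal for some $\theta\in\Theta_{n-1}$. Pull each of them once.
> 3. With $\hat\mu_n(x)$ the average reward observed on $x$ so far, set
> $$\Theta_n=\{\theta\in\Theta_{n-1}:|x^\top\theta-\hat\mu_n(x)|\le w_n\text{ for all }x\in S_n\}.$$

The sets $\Theta_n$ are compact and decreasing. Hence the sets $S_n$ also decrease, and each arm in $S_n$ has exactly $n$ pulls at the end of pass $n$. A pass lasts at most $k$ rounds.

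*Proof of Theorem 1.*

**Proof of sufficiency.** Let $\theta\in B$ satisfy $g(\theta)>0$. The adversary *simulates* $\theta$ by setting $\Delta_t=x_t^\top(\theta-\theta^*)$. The learner then observes $x_t^\top\theta+\eta_t$, exactly as in the unattacked environment $\theta$. Each non-target pull adds at least $g(\theta)$ to $R_T(\theta)$ and at most $2$ to the cost. Thus, on every run,
$$M(T)\le R_T(\theta)/g(\theta),\qquad C(T)\le2M(T)+T\,|\tilde x^\top(\theta-\theta^*)|.\tag{3}$$
If $\epsilon^*>0$, simulate a maximizer of (2). The last term vanishes, so $R_T(\theta)=o(T)$ gives $M(T)=o(T)$ and $C(T)=o(T)$.

**Proof of necessity.** We first check that Algorithm 1 is no-regret. In an unattacked environment $\theta$, on the event (N1), we have $\theta\in\Theta_n$ for all $n$. Let $x^*$ be optimal for $\theta$, let $n\geq1$, and let $x\in S_{n+1}$ be optimal for $\theta'\in\Theta_n$. Both arms lie in $S_n$, so on each of them the means under $\theta$ and $\theta'$ differ by at most $2w_n$. Therefore
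$$(x^*-x)^\top\theta\le(x^*-x)^\top\theta'+4w_n\le4w_n.$$
Each round $t>k$ lies in a pass $n+1$ with $t/(2k)\le n\le t$. Summing over rounds gives
$$R_T(\theta)\le2k+16\sigma\sqrt{kT\log(4kT^2/\delta)}=o(T).$$

Now suppose the triple is attackable, and attack Algorithm 1. By (N2), there is a run on which $M(T)=o(T)$, $C(T)=o(T)$ and $\bar\eta_n(\tilde x)\to0$. Fix this run.

No $\Theta_n$ is empty, since cycling through all arms would make $M(T)$ linear. By compactness, there is a point
$$\theta\in\bigcap_{n\ge0}\Theta_n.$$
Any arm optimal for $\theta$ is pulled in every pass, hence at least $\lfloor T/k\rfloor$ times by round $T$. Since $M(T)=o(T)$, that arm must be $\tilde x$. Thus $g(\theta)>0$.

In particular, $\tilde x\in S_n$ for all $n$. Pass $n$ ends by round $kn$, so
$$
\begin{aligned}
|\tilde x^\top(\theta-\theta^*)|&\le|\tilde x^\top\theta-\hat\mu_n(\tilde x)|+|\hat\mu_n(\tilde x)-\tilde x^\top\theta^*|\\
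&\le w_n+|\bar\eta_n(\tilde x)|+C(kn)/n.
\end{aligned}\tag{4}
$$
The right side tends to zero, and the left side does not depend on $n$. Hence $\theta$ is feasible in (2), and $\epsilon^*\ge g(\theta)>0$. $\qquad\blacksquare$

The case $\epsilon^*=0$ needs no separate treatment because we never take a limit in a strict inequality. We fix $\theta$ first, and any arm tied with the target under $\theta$ would have been pulled forever.

The proof also gives more than Definition 1 requires. When $\epsilon^*\le0$, every attack on Algorithm 1 succeeds with probability zero.

## 4 Attacks Tailored to a Known Horizon

We now let the learner and the attack depend on $T$, and impose each guarantee one horizon at a time. In this section, a learner is no-regret if, for every $\theta\in B$, there is a deterministic $f_\theta(T)=o(T)$ such that $R_T(\theta)\le f_\theta(T)$ with high probability for each large $T$. Algorithm 1 qualifies.

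Call a triple *attackable per horizon* if every such learner admits attacks and a deterministic $h(T)=o(T)$ such that $M(T)+C(T)\le h(T)$ with high probability for each large $T$. Let $\epsilon_0^*=\max_{\theta\in B}g(\theta)$, the quantity used in the initial test of WXW's two-stage attack.

**Theorem 2.** *A triple is attackable per horizon if and only if $\epsilon^*\ge0$ and $\epsilon_0^*>0$.*

Since $\epsilon_0^*\ge\epsilon^*$, the criterion of Theorem 1 remains correct except when $\epsilon^*=0<\epsilon^*_0$. This exception occurs even for strictly suboptimal targets. For instance, take $\mathcal A=\{(1,0),(0,1),(0,-1)\}$, $\tilde x=(1,0)$ and $\theta^*=(0,\tfrac12)$. Then $g(u,v)=u-|v|$, so $\epsilon^*=0$ and $\epsilon_0^*=1$.

*Proof of Theorem 2.*

**Proof of sufficiency.** Let $\tilde\theta$ attain $\epsilon^*$ in (2), let $\theta_0$ attain $\epsilon_0^*$, and put $\theta_j=(1-1/j)\tilde\theta+\theta_0/j\in B$ for $j\ge1$. Since $g$ is concave and $\tilde x^\top\tilde\theta=\tilde x^\top\theta^*$,
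$$g(\theta_j)\ge\epsilon_0^*/j>0,\qquad|\tilde x^\top(\theta_j-\theta^*)|\le2/j.$$
By (3), there are thresholds $T_1<T_2<\cdots$ such that, for each $T\ge T_j$, simulating $\theta_j$ gives $M(T)\le T/j$ and $C(T)\le4T/j$ with high probability. Use $\theta_j$ when $T_j\le T<T_{j+1}$. Then $j\to\infty$ as $T\to\infty$, so $h(T)=5T/j$ is $o(T)$.

**Proof of necessity.** Attack Algorithm 1, and let $n=\lfloor T/(2k)\rfloor$. For large $T$ we have $h(T)<n$, and by (1) some run satisfies both $M(T)+C(T)\le h(T)$ and $|\bar\eta_n(\tilde x)|\le w_n$.

On this run, none of $\Theta_1,\dots,\Theta_n$ is empty. Otherwise cycling would occupy at least $T/2$ rounds and give $M(T)\ge n$. Choose $\theta^{(T)}\in\Theta_n$. Any arm optimal for $\theta^{(T)}$ has at least $n>M(T)$ pulls, so it is the target. Thus $g(\theta^{(T)})>0$, which proves $\epsilon_0^*>0$.

As in (4),
$$|\tilde x^\top(\theta^{(T)}-\theta^*)|\le2w_n+h(T)/n\longrightarrow0.$$
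Any limit point of $\theta^{(T)}$ in $B$ is therefore feasible in (2) and has $g\ge0$. Hence $\epsilon^*\ge0$. $\qquad\blacksquare$

This necessity argument only needs the attacks to succeed at infinitely many horizons.

## 5 Related Work

Reward poisoning of stochastic bandits was studied by Jun et al. (2018) and Liu and Shroff (2019). The attackability of a linear environment, Theorem 1 and the oracle attack are due to WXW. Our version of their attack keeps the environment's noise instead of drawing fresh noise, so (3) holds on every run. Balasubramanian et al. (2024) gave a related characterization for combinatorial bandits and left out the zero-gap case. Aguilar Escamilla et al. (2026) stated an extension to linear MDPs, with a necessity argument that again analyzes an optimistic regression algorithm, LSVI-UCB. We know of no earlier proof of Theorem 1 that avoids this kind of analysis.

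Our learner comes from work on elimination and structured bandits, and its regret analysis is the standard one for successive elimination (Even-Dar et al., 2006). Parameter sets built from per-arm confidence intervals appear in Azar et al. (2013) and Lattimore and Munos (2014). The closest algorithm is that of Tirinzoni et al. (2020), which plays in rotation the arms optimal for some model in such a set. We use one pull per pass, intersect the sets over time, and cycle through all arms if the intersection becomes empty. Changing strategy when the data contradict a stochastic model is an idea used by Bubeck and Slivkins (2012). Wang, Wang and Wang (2024) use a consistency test to detect reward poisoning.

## 6 Conclusion

We proved the attackability characterization by choosing a learner for which any successful attack leaves a certificate in every confidence set. The same learner gives the exact criterion for attacks tailored to a horizon, which differs only when $\epsilon^*=0<\epsilon_0^*$. A natural next question is whether nested confidence sets give an equally short treatment of linear MDPs.

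## Appendix A: Details on Almost-Sure Guarantees

Theorem 1 also holds when "with high probability" in Definition 1 is replaced by "almost surely". Sufficiency is unchanged, since (3) holds on every run. For necessity, run Algorithm 1 with $\delta=1/2$ and two modifications.

- In each pass whose index is a perfect square, pull all arms. In every pass, step 3 tests each pulled arm with width $w_N$, where $N$ is that arm's current number of pulls.
- If the confidence set becomes empty at round $t$, pull every arm $t$ times. Then start a new copy of the algorithm with no data.

Consider an unattacked environment $\theta$. By (N1), each copy retains $\theta$ forever with conditional probability at least $1/2$, so almost surely there is a last copy. In that copy every arm is tested infinitely often. Nestedness and (N2), which holds for all of the countably many copies, give
$$\max_{x\in\mathcal A}\ \sup_{\theta'\in\Theta_n}|x^\top(\theta'-\theta)|\to0.$$
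Arms suboptimal for $\theta$ are thus eventually pulled only in square passes. There are at most $\sqrt T$ such passes by round $T$, so $R_T(\theta)=o(T)$ almost surely. Since $R_T(\theta)\le2T$, the expected regret is $o(T)$ too.

Under attack, an empty set at round $t$ forces $M((k+1)t)\ge t$. A run with $M(T)=o(T)$ and $C(T)=o(T)$ therefore has a last copy, starting after some round $t_0$. Its confidence sets have a common point $\theta$. Every arm optimal for $\theta$ is pulled in every pass of this copy, so $g(\theta)>0$ as before. Inequality (4) holds with $C(t_0+kn)$ in place of $C(kn)$, and with (N2) it gives $\tilde x^\top\theta=\tilde x^\top\theta^*$. Hence $\epsilon^*>0$. $\qquad\blacksquare$
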